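# Vote Elicitation with Quota Ballots: The Price of a Single Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Boutilier framed vote elicitation as a tradeoff among information, rounds and minimax regret, and showed how to learn the best *k* for one round of top-*k* queries. We ask how much a single round must cost if the point at which a ballot ends may depend on what the voter has already written. We answer this for Borda scoring, using the shortest regret certificate in hindsight as the benchmark. For $n$ i.i.d. voters and $m$ alternatives, the worst-case price of one round is $1+\min\{n,(m^2/n)^{1/3}\}$, up to logarithmic factors. Once $n\gg m^2\log m$ it is at most $3+o(1)$, and no number of rounds improves this constant at high confidence. Top-*k* ballots can lose a factor $\Omega(m)$ in the same regime. The constant is attained by *quota ballots*, on which a voter lists alternatives until their weights exceed a quota. One sampled election suffices to learn the weights. We also obtain a prior-free randomized protocol with the optimal competitive ratio $3+o(1)$ on all profiles with $n\gg m^2\log m$, where the best previous bound was $O(\sqrt m)$.

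**Keywords:** social choice, preference elicitation, minimax regret, Borda rule, adaptivity.

## 1 Introduction

An elicitor who can return to voters repeatedly can concentrate on the alternatives still in contention. An elicitor who has one round must prepare for every likely election at once. Lu and Boutilier [9] proposed using a preference distribution to manage this tradeoff. Their one-round protocol asks every voter for the same number $k$ of top choices, with $k$ learned from sampled profiles so that minimax regret is probably small.

Their guarantee compares the learned $k$ with the best $k$. It does not say how far the best $k$ is from what interaction could achieve, or whether a fixed length is the right form of ballot. In a footnote, they observe that a conditional sequence of questions to one voter might count as a single round, and they set this distinction aside. It turns out to be worth a factor of order $m$.

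We study ballots that end according to a rule fixed in advance. For large electorates, a very simple rule is asymptotically optimal in the worst case. Give each alternative a weight, and let the voter stop once the alternatives she has listed are heavy enough. Suppose that an elicitor who knew all the votes would need *opt* names per voter to certify regret $\varepsilon$ per voter. We show that one round of such ballots needs about $2\,\mathit{opt}+1+\varepsilon$ (Theorem 1). For exact winners, even unlimited interaction can require $2\,\mathit{opt}+1$ (Theorem 2). We then determine the price of one round, up to logarithmic factors, for every electorate size (Theorem 3). Finally, we remove the distributional assumption at the cost of a few more rounds (Theorem 4).

## 2 Background

We first fix notation and review the closest earlier work.

### 2.1 Borda Scoring and Minimax Regret

There are $n$ voters and a set $A$ of $m\ge3$ alternatives. The *loss* $\ell_b(v)$ of alternative $b$ in ranking $v$ is the number of alternatives ranked above it. For a profile $(v_1,\dots,v_n)$, let $T_b=\sum_i\ell_b(v_i)$ and $T=\min_bT_b$. The Borda winners are the alternatives with $T_b=T$.

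Suppose voter $i$ names her top $k_i\in\{0,\dots,m-1\}$ alternatives. We call $k_i$ her *depth*. Put $c_b(v,k)=\min\{k,\ell_b(v)\}$. The *coverage*
$$C_b=\sum_i c_b(v_i,k_i)$$
is the least total loss of $b$ consistent with the responses. The greatest consistent total loss of $a$ is $U_a$, to which voter $i$ contributes $\ell_a(v_i)$ if she names $a$, and $m-1$ otherwise. For $a\ne b$, a single completion attains both extremes. So the maximum regret of $a$ and the minimax regret [8] are
$$MR(a)=\max\Big\{0,\;U_a-\min_{b\ne a}C_b\Big\},\qquad MMR=\min_a MR(a).$$

### 2.2 Vote Elicitation

Borda requires essentially complete rankings in the worst case [3], although incremental schemes do much better in experiments [7, 8]. Oren, Filmus and Boutilier [10] and Filmus and Oren [5] bound the common length $k$ needed to predict a winner under several preference distributions.

The closest work is that of Shah and Yu [11], who bring the next-best query model of Hosseini et al. [6] to voting. They compare a deterministic, fully adaptive elicitor with the shortest certificate in hindsight. For Borda they prove a competitive ratio of $O(\sqrt m)$ and a lower bound of 3, and they ask whether a constant is achievable. Their model has no prior and no limit on rounds.

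Our learning step comes from stochastic online optimization, where dual prices are learned from samples [2] and updated multiplicatively [1, 4]. The new ingredients are that prices for Borda certificates define a stopping rule on a single ballot, and that the resulting errors can be repaired at a cost we determine almost exactly.

### 2.3 Probabilistic Models of the Electorate

Voters are independent, with distributions $P_1,\dots,P_n$, and $P$ is the average of these distributions. This includes i.i.d. voters, for example from a Mallows mixture, and it includes any fixed profile. Write
$$\mu_b=\mathbb E_{v\sim P}\,\ell_b(v),\qquad \mu=\min_b\mu_b,\qquad \rho=\mu+1 .$$
Thus $\rho\le m$ is the best expected rank of an alternative. For a confidence parameter $\delta$, let $\Lambda=\ln(8mn/\delta)$. We use the following standard concentration bound.

**Lemma 1.** *Let $Y_1,\dots,Y_t\in[0,m]$ be an adapted sequence and let $\lambda\ge m\Lambda/t$. Let $x$ be the average of the $Y_j$, and $y$ the average of their conditional means. For fixed $\alpha\in(0,1]$, with probability at least $1-2e^{-\Lambda}$,*
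$$|x-y|\le\alpha y+\lambda/\alpha. \tag{1}$$
*For independent variables this holds for all $\alpha$ simultaneously. If $h\ge\lambda$, $\alpha=\sqrt{\lambda/h}$ and $\sigma=\sqrt{\lambda h}$, then (1) implies*
$$|\min\{x,h\}-\min\{y,h\}|\le2\sigma. \tag{2}$$

*Proof.* Apply $e^z\le1+z+z^2$ to $z=\pm\alpha Y_j/m$, noting that $z^2\le\alpha^2Y_j/m$. It follows that $\exp\big(\frac tm(\pm\alpha(x-y)-\alpha^2y)\big)$ has mean at most 1, and Markov's inequality gives (1). For independent variables $y$ is constant, so we may use the $\alpha$ that minimizes the right side. If $y\le h$, then (1) gives $|x-y|\le2\sigma$. If $y>h$, it gives $x\ge(1-\alpha)h-\sigma=h-2\sigma$. ∎

## 3 A Model of One-round Elicitation

A *protocol* reads rankings from the top down, and its *cost* is $\sum_ik_i$. Whether it requests another name may depend on its random choices and on all names received so far. It is a *one-round protocol* if each decision about voter $i$ depends only on randomness drawn in advance and on the names that $i$ herself has already given.

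Our benchmark $OPT_\varepsilon$ is the least cost of a depth vector with $MMR\le\varepsilon n$, chosen with full knowledge of the profile. Put $\mathit{opt}=\mathbb E[OPT_\varepsilon]/n$. As in [11], we have
$$OPT_\varepsilon\ge T-\varepsilon n,\qquad OPT_0\ge n(m-1)/m. \tag{3}$$
Indeed, a certificate for $a$ costs at least $C_b\ge U_a-\varepsilon n$ for any $b\ne a$. If $\varepsilon=0$ and $z$ voters name nothing, the cost is at least both $n-z$ and $U_a\ge z(m-1)$.

A *quota ballot* is given by weights $w\in\mathbb R_{\ge0}^A$. Its instruction is:

> List alternatives in order of preference. Stop after the first name at which the alternatives you have not listed have total weight below 1, or after $m-1$ names.

Equal weights $1/(m-k+1)$ give the top-$k$ query. An alternative with weight at least 1 is *mandatory*, meaning that its position is always revealed.

Let $W_t=\sum_{b:\,\ell_b(v)\ge t}w_b$ be the weight remaining after $t$ names, and let $\kappa(v,w)$ count the $t\in\{1,\dots,m-1\}$ with $W_t\ge1$. The ballot has length $\min\{\kappa+1,m-1\}$. If $b$ is mandatory, then $\kappa\ge\ell_b(v)$.

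**Lemma 2.** *The depth $k=\kappa(v,w)$ maximizes $\sum_bw_bc_b(v,k)-k$.*

*Proof.* The expression equals $\sum_{t=1}^k(W_t-1)$, and $W_t$ is nonincreasing in $t$. ∎

So once coverage has been priced, a ballot that cannot look ahead stops within one name of the best depth in hindsight.

Variable length matters, as an i.i.d. variant of [11, Proposition 1] shows. Let $a,b$ occupy positions $1,2$, except that with probability $8/m$ they occupy positions $\lfloor m/2\rfloor+1,\lfloor m/2\rfloor+2$. Order the other alternatives uniformly. Fix a large $m$ and let $n\to\infty$, so that $a$ is the unique winner and $T_a\approx4n$.

The instruction "name at least five, and continue until you have named $a$" certifies $a$ with at most ten names per voter on average. In contrast, any common depth $k\le m/2$ gives $U_a-C_b\ge(8/m-o(1))(m/2-1)n-n>0$.

## 4 Probably Approximately Correct Quota Ballots

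Fix $\varepsilon\ge0$, $\delta\in(0,1)$ and $N\le n$, and put $\lambda=m\Lambda/N$. We are given $2N$ independent votes from $P$, independent of the election. The ballots are prepared as follows.

(a) Compute the average losses $\hat\mu_b$ in the first $N$ votes. Let $\hat a$ attain their minimum $\hat\mu$. Set
$$h=2\hat\mu+1+10^4\lambda,\qquad \alpha=\sqrt{\lambda/h},\qquad \sigma=\alpha h,\qquad d=(\hat\mu-\varepsilon)_++14\sigma .$$

(b) Let $M=\{\hat a\}\cup\{b:\hat\mu_b\le d+2\sigma\}$. Members of $M$ have weight 1 throughout. Every other alternative starts at $w^1_b=\alpha/m^2$.

(c) Process the remaining votes $z_1,\dots,z_N$ in order. With $\kappa_j=\kappa(z_j,w^j)$, set
$$w_b^{j+1}=w_b^j\Big(1+\frac\alpha m\big(d-c_b(z_j,\kappa_j)\big)\Big)\qquad(b\notin M).$$

(d) Give each voter one of the ballots $w^1,\dots,w^N$, chosen independently and uniformly.

**Theorem 1.** *With probability at least $1-\delta$, this one-round protocol gives $MMR\le\varepsilon n$ and, if $\varepsilon=0$, determines the entire set of winners. If $N\ge8m\Lambda/\rho$, its expected cost per voter is at most*
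$$\Big(1+O\big(\sqrt{\rho\, m\Lambda/N}\big)\Big)\,\big(2\,\mathit{opt}+1+\varepsilon\big).$$
*Probability and expectation are over the sample, the assignment of ballots and the election.*

We need two lemmas. In both, a *random depth* $K$ is jointly distributed with $v\sim P$ and may depend on all of $v$.

**Lemma 3.** *Some random depth has $\mathbb EK\le2\,\mathit{opt}$ and $\mathbb Ec_b(v,K)\ge\mathbb E[T]/n-\varepsilon$ for every $b$.*

*Proof.* Take an optimal certificate for the realized profile, and say it certifies $a$. Every $b\ne a$ has $C_b\ge T-\varepsilon n$. While $C_a<T-\varepsilon n$, some voter has $k_i<\ell_a(v_i)$, and increasing her depth by one increases $C_a$ by one. By (3), at most $OPT_\varepsilon$ such steps are needed. Now take the vote and depth of a uniformly random voter. ∎

The next lemma bounds the cost of a safety margin. It uses the fact, also exploited in [11], that few alternatives can often be near the top.

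**Lemma 4.** *Let $h\ge1$ and $D,\Delta\in[0,h]$. Suppose $\mathbb Ec_b(v,K)\ge D$ for all $b$. Then some random depth $K'$ has $\mathbb EK'\le\mathbb EK+15h\Delta$ and $\mathbb Ec_b(v,K')\ge\min\{\mu_b,D+\Delta\}$ for all $b$.*

*Proof.* Let $L=\lceil4h\rceil\le5h$. With independent probability $\Delta/h$, raise $K$ to at least $\min\{L,m-1\}$. This costs at most $5\Delta$. If $P(\ell_b\ge L)\ge1/2$, the expected coverage of $b$ is now at least
$$(1-\Delta/h)D+(\Delta/h)\,2h\ge D+\Delta .$$
At most $2L\le10h$ alternatives remain, because $\sum_bP(\ell_b<L)\le L$.

For each remaining $b$ that is below its target, raise the depth to at least $\ell_b(v)$ with a suitable independent probability. This increases the expected depth and the expected coverage of $b$ by the same amount, and it can bring that coverage as high as $\mu_b$. Each such $b$ therefore costs at most $\Delta$. ∎

*Proof of Theorem 1.* Note that $\alpha\le1/100$, $\lambda\le\sigma\le h/100$ and $d+4\sigma<h$. If $b\notin M$ then $d<\hat\mu_b<m$, so all weights stay positive.

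*Estimates.* Except with probability $2me^{-\Lambda}$, the first $N$ votes satisfy (1) for all alternatives and all $\alpha$. Condition on any such outcome. By (2),
$$\mu_{\hat a}\le\hat\mu+2\sigma,\qquad \hat\mu\le\mu+2\sigma .$$
Likewise $\mu_b\le d+4\sigma$ for $b\in M\setminus\{\hat a\}$, and $\mu_b\ge d$ for $b\notin M$. Since $\hat\mu\le\mu+h/50$, we also have $h=O(\rho+\lambda)$.

*A comparison depth.* Applying (2) to the election gives $T/n\ge\mu-2\sigma$, except with probability $2me^{-\Lambda}$. Since $2m^2e^{-\Lambda}\le\lambda$, it follows that $\mathbb E[T]/n\ge\mu-3\sigma$.

Apply Lemma 3, and then Lemma 4 with $D=(\mu-3\sigma-\varepsilon)_+\ge d-19\sigma$ and $\Delta=23\sigma$. Every $b$ now has expected coverage at least $\min\{\mu_b,d+4\sigma\}$. For $b\in M\setminus\{\hat a\}$ this equals $\mu_b$, so the depth is almost surely at least $\ell_b$.

Finally, raise the depth to at least $\ell_{\hat a}$. This costs at most $(\mu_{\hat a}-d-4\sigma)_+\le\varepsilon$. The resulting random depth $K$ satisfies
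$$\mathbb EK\le2\,\mathit{opt}+\varepsilon+O(h\sigma),\qquad K\ge\ell_b\ \ (b\in M),\qquad \mathbb Ec_b(v,K)\ge d\ \ (b\notin M). \tag{4}$$

*Cost.* Let $\Phi_j=\frac m\alpha\sum_{b\notin M}w_b^j$, so that $\Phi_1\le1$. Then
$$\kappa_j+\Phi_{j+1}-\Phi_j=\kappa_j+\sum_{b\notin M}w^j_b\big(d-c_b(z_j,\kappa_j)\big).$$
Draw $K$ from its conditional distribution given $z_j$. Both $K$ and $\kappa_j$ cover the members of $M$ completely. By Lemma 2, replacing $\kappa_j$ with $K$ therefore cannot decrease the right side. By (4), its conditional mean is at most $\mathbb EK$. Summing over $j$,
$$\mathbb E\Big[\sum_j\kappa_j+\Phi_{N+1}\Big]\le1+N\,\mathbb EK\le Nm. \tag{5}$$
Since $z_j$ is independent of $w^j$, the expected ballot length is at most $1+1/N+\mathbb EK$. The excluded outcomes of step (a) add at most $2m^2e^{-\Lambda}\le\lambda$.

Now suppose $\lambda\le\rho/8$. Then $h=O(\rho)$, so the expected length is at most $2\,\mathit{opt}+1+\varepsilon+O(\rho\sqrt{\rho\lambda})$. By (1) with $\alpha=1/2$, with probability at least $1/2$ we have $T/n\ge\mu/2-2\lambda\ge(\mu-1)/4$. Hence (3) gives
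$$\rho\le8(\mathit{opt}+\varepsilon)+2, \tag{6}$$
and the cost bound follows.

*Regret.* By (5) and Markov's inequality, $\Phi_{N+1}\le Nme^\Lambda$ except with probability $e^{-\Lambda}$. In that case $w_b^{N+1}/w_b^1\le m\Phi_{N+1}\le e^{3\Lambda}$ for all $b\notin M$.

Let $\bar c_b$ be the average of the $c_b(z_j,\kappa_j)$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(d-c)^2\le m(d+c)$ for $c,d\in[0,m]$. Taking logarithms in step (c) gives
$$3\Lambda\ge\frac{\alpha N}m\big((1-\alpha)d-(1+\alpha)\bar c_b\big).$$
Since $\alpha N/m=\Lambda/\sigma$ and $d\le h$, we obtain $\bar c_b\ge d-5\sigma$.

We now apply (2) twice. Applied to the training sequence, it gives
$$\frac1N\sum_j\mathbb E_{v\sim P}\,c_b\big(v,\kappa(v,w^j)\big)\ge d-7\sigma .$$
Applied to the election, whose voters are independent given the weights, it then gives
$$C_b/n\ge d-9\sigma\ge\hat\mu+5\sigma-\varepsilon\qquad(b\notin M).$$
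A further application gives $T_{\hat a}/n\le\hat\mu+4\sigma$. All the exceptional events together have probability at most $6me^{-\Lambda}<\delta$.

The totals of the members of $M$ are known exactly. Let $a$ have the least of them. Then $U_a\le C_b$ for $b\in M$, and $U_a\le T_{\hat a}<C_b+\varepsilon n$ for $b\notin M$. So $MR(a)\le\varepsilon n$. When $\varepsilon=0$, the strict inequality excludes every winner outside $M$. ∎

Three features of this result deserve comment. First, for i.i.d. voters one past election supplies the whole sample, with $N=\lfloor n/2\rfloor$. Second, training takes $O(Nm)$ arithmetic operations and never computes a certificate. Third, the error term vanishes once $N\gg\rho m\Lambda$. If some alternative has bounded expected rank, slightly more than $m\log m$ voters suffice.

## 5 The Price of a Single Round

From now on $\varepsilon=0$, and a protocol *succeeds* if it reaches $MMR=0$. For i.i.d. voters define
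$$\mathrm{price}_\delta(n,m)=\sup_P\ \inf_\Pi\ \frac{\mathbb E[\text{cost of }\Pi]}{\mathbb E[OPT_0]} .$$
Here $\Pi$ ranges over one-round protocols that may depend on $P$ and succeed with probability at least $1-\delta$.

### 5.1 Large Electorates

A protocol that knows $P$ can draw its own sample with $N=n$. For $n\ge3m^2\Lambda$, Theorem 1 and (3) then give
$$\mathrm{price}_\delta(n,m)\le3+\frac1{m-1}+O\big(\sqrt{m^2\Lambda/n}\big).$$
Additional rounds cannot improve the constant, apart from the saving obtained by giving up with probability $\delta$. The case $j=1$ below is a counterpart of the deterministic lower bound in [11] for randomized protocols that know the distribution.

**Theorem 2.** *Fix an integer $j\ge1$ and $\delta\in[0,1)$. There are distributions for which, as $n\to\infty$ and then $m\to\infty$, we have $\mathit{opt}\to j$, while every protocol that succeeds with probability at least $1-\delta$ has expected cost per voter at least $(1-\delta)(2j+1)-o(1)$. The number of rounds is unrestricted.*

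*Proof.* Put $q=m^{-1/2}$ and $p=(j+q-m^{-2})/(m-1+j)$. A voter is of type II with probability $p$, and of type I otherwise. Independently, she is *marked* with probability $q$.

- Type I ranks $a$ first. She puts $b$ in position $j+1$, or in position $j+2$ if marked.
- Type II ranks $b$ first. She puts $a$ in position $m$, or in position $m-1$ if marked.

The other positions are filled uniformly at random. Then $\mu_b=(1-p)(j+q)$ and $\mu_a=p(m-1-q)=\mu_b-m^{-2}$.

Read unmarked and marked voters of type I to depths $j$ and $j+2$, and those of type II to depths $0$ and $m-1$. This gives $U_a=T_a$ and $C_b=T_b$. Every other alternative has expected coverage per voter at least $(1-p)(j+2q)(1-O(j/m))>\mu_b$. So with probability tending to 1, these depths certify $a$ as the unique winner, and $T_b-T_a\le2n/m^2$. Their mean is $j+o(1)$, and (3) gives the matching lower bound on *opt*.

Now take any protocol. Call a voter *unresolved* if her final depth is below $j+1$ (type I) or below $m-1$ (type II). Changing her mark does not affect the execution before that depth is requested. So, given her type, being unresolved is independent of being marked.

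Each marked unresolved voter contributes at least 1 to $(T_b-C_b)+(U_a-T_a)$. Outside an event of vanishing probability, success therefore allows at most $2n/m^2$ such voters.

Let $Q$ count the unresolved voters of a type that has probability $p'\in\{p,1-p\}$. The number of marked voters of that type is concentrated around $qp'n$, so
$$q\,\mathbb EQ\le2n/m^2+\delta qp'n+o(n).$$
Since $m^2qp'\to\infty$, we get $\mathbb EQ\le(\delta+o(1))p'n$. The expected cost per voter is thus at least
$$(1-\delta-o(1))\big((1-p)(j+1)+p(m-1)\big)=(1-\delta)(2j+1)-o(1).\qquad∎$$

### 5.2 Electorates of Any Size

In smaller electorates, chance decides which alternatives need close inspection, and one round must pay to inspect many of them.

**Theorem 3.** *Fix $\delta\in(0,1/2]$ and let $G=\min\{n,(m^2/n)^{1/3}\}$. Then*
$$\Omega\big(1+G/\Lambda^{10}\big)\le\mathrm{price}_\delta(n,m)\le O\big((1+G)\Lambda\big).$$
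*The lower bound also holds when $OPT_0$ is replaced by the cost of a two-round protocol.*

*Proof of the upper bound.* A certificate of cost at most $k$ has all depths at most $k$. By Markov's inequality, the common depth $\min\{m-1,\lfloor\mathbb E[OPT_0]/\delta\rfloor\}$ succeeds with probability at least $1-\delta$, at price at most $n/\delta$. So we may assume $n\ge\max\{\sqrt m,8\Lambda\}$. Put $\lambda=m\Lambda/n$.

Suppose $\rho\ge8\lambda$. Theorem 1 gives price $O(1+\sqrt{\rho\lambda})$. Complete rankings give price $O(m/\rho)$, by (3) and (6). The better of the two suffices, because
$$\min\{\sqrt{\rho\lambda},\,m/\rho\}\le(\sqrt{\rho\lambda})^{2/3}(m/\rho)^{1/3}=(m^2\Lambda/n)^{1/3}.$$

Suppose instead that $\rho<8\lambda$. Let $L=\lfloor4\mathbb E[T]/(\delta n)\rfloor+1$. Then $L=O(\mathit{opt})$ and $L=O(\lambda)$, and $T<nL/2$ except with probability $\delta/2$. If $L\ge m-1$, ask for complete rankings.

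Otherwise let $A'=\{b:P(\ell_b<L)>1/4\}$, so that $|A'|\le4L$, and put $\theta=L+4\lambda$. Each voter names at least $L$ alternatives. In addition, each $b\in A'$ is mandatory for her with independent probability $\min\{1,\theta/\mu_b\}$. The expected length is at most $L+4L\theta=O(\lambda\cdot\mathit{opt})$.

If $b\notin A'$, Hoeffding's inequality gives $C_b\ge nL/2$ except with probability $e^{-n/8}\le e^{-\Lambda}$. If $b\in A'$ and $\mu_b>\theta$, then (1) gives $C_b/n\ge\theta/2-2\lambda=L/2$ except with probability $2e^{-\Lambda}$. All other totals are known exactly. The protocol therefore succeeds with probability at least $1-\delta$. Its price is $O(m\Lambda/n)$, and $m/n\le G$ because $n\ge\sqrt m$. ∎

*Proof of the lower bound.* A unanimous electorate gives price at least $1/3$, by (3). So we may assume that $\Lambda$ exceeds a large constant and that $g=\lfloor G/\Lambda^6\rfloor\ge\Lambda^4$. Put
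$$s=\lceil\sqrt{ng}\rceil,\qquad H=gs,\qquad y=n/(\Lambda s).$$
These choices give
$$g\le s,\qquad H\le2m/\Lambda^9,\qquad yH=ng/\Lambda,\qquad y=\Theta\big(\sqrt{n/g}/\Lambda\big),\qquad y\ge\Lambda^2/2 .$$

*The distribution.* There are $s$ *contenders*, and the other alternatives are *fillers*. Each voter is of one of three types.

- With probability $1/g$ she is *broad*, and demotes each contender independently with probability $1/2$.
- With probability $1/\Lambda$ she is *narrow*, and demotes one uniformly random contender.
- Otherwise she demotes nobody.

She also draws a uniform numbering $\pi$ of the contenders by $1,\dots,s$. Contender $b$ goes in position $H+\pi(b)$ if demoted, and in position $\pi(b)$ otherwise. Fillers take the remaining positions uniformly at random.

Let $X_b$ and $Y_b$ count the broad and narrow voters who demote $b$, and let $S_b=\sum_i(\pi_i(b)-1)$. Then
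$$T_b=S_b+H(X_b+Y_b).$$
Given the number $B$ of broad voters, the $X_b$ are independent $\mathrm{Bin}(B,1/2)$ variables. Let $f$ and $F$ be their mass and distribution functions, and let $x_0$ be the least integer with $F(x_0)\ge\Lambda/s$. Define the *leaders* to be $Z=\{b:X_b\le x_0+5y\}$.

Write $\bar S=n(s-1)/2$, and let $\mathcal E$ be the event that all of the following hold.

1. $B\in[n/(2g),2n/g]$, and $Y_b\in[y/2,2y]$ for all contenders.
2. $|S_b-\bar S|\le yH$ and $|X_b-B/2|\le\sqrt{B\Lambda}$ for all contenders.
3. Some contender has $X_b\le x_0$.
4. Each filler is in the top $10s$ of at most $n/2$ votes, and each broad voter demotes at least two contenders.

Item 3 fails with probability at most $e^{-\Lambda}$. By the Chernoff and Hoeffding bounds, each condition on $X_b$ in item 2 fails with probability at most $2e^{-2\Lambda}$, and each other condition with probability $e^{-\Omega(\Lambda^2)}$. For $S_b$, the exponent is $2(yH)^2/(ns^2)\ge g/(2\Lambda^2)$. Hence $\Pr(\neg\mathcal E)=O(e^{-\Lambda})$.

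*There are few leaders.* Fix $B$ as in item 1 and let $r=\lceil5y\rceil+1=O(\sqrt B/\Lambda)$. For $i\ge B/2-2\sqrt{B\Lambda}$ with $i\le B$,
$$\frac{f(i+1)}{f(i)}=\frac{B-i}{i+1}\le1+O\big(\sqrt{\Lambda/B}\big).$$
So $f(i)\le2f(i-r)$ for all $i\ge B/2-\sqrt{B\Lambda}$. It follows that
$$\Pr(b\in Z\mid B)\le e^{-2\Lambda}+2F(x_0-1)\le3\Lambda/s. \tag{7}$$

*Two rounds are cheap.* In round one, each voter names $10s$ alternatives. She continues to depth $H+s$ if at least two contenders are missing from her top $s$. On $\mathcal E$ this reveals $B$, the set $Z$, and the contender that each narrow voter demotes. In round two, the narrow voters who demote a leader continue to depth $H+s$.

On $\mathcal E$ we have $T\le\bar S+H(x_0+3y)$ and $T\le4ns$. A contender outside $Z$ has coverage at least $S_b+HX_b>\bar S+H(x_0+4y)$, and a filler has coverage at least $5ns$. The leaders' totals are known exactly. So every winner is a leader, and the protocol succeeds.

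Its cost on $\mathcal E$ is at most $10ns+2HB+4Hy|Z|$. Outside $\mathcal E$, both its cost and $OPT_0$ are at most $nm$. By (7), its expected cost and $\mathbb E[OPT_0]$ are both $O(ns)$.

*One round is expensive.* Consider a one-round protocol. Call a contender *tracked* if at least half of the narrow voters who demote it name it. Let $W$ be the set of tracked contenders.

On $\mathcal E$, an untracked contender $a$ has $U_a\ge T_a+ym/8$. Any other contender $b$ has
$$C_b\le T_b\le T_a+O(yH\Lambda^{3/2})<T_a+ym/8 .$$
So success on $\mathcal E$ requires $W\cap Z\ne\emptyset$.

Condition on the protocol's randomness, the types of all voters, and the votes of the narrow voters. These determine whether item 1 holds. Because there is only one round, they also determine $W$. The $X_b$ remain $\mathrm{Bin}(B,1/2)$ variables. Writing $I$ for the indicator of item 1, we get from (7)
$$\tfrac12\le\Pr(\text{success})\le\Pr(\neg\mathcal E)+\frac{3\Lambda}s\,\mathbb E\big[I\,|W|\big].$$
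Thus $\mathbb E[I|W|]\ge s/(12\Lambda)$. When $I=1$, each tracked contender accounts for at least $y/4$ narrow voters of depth above $H$, and these groups of voters are disjoint. The expected cost is therefore at least $syH/(48\Lambda)=nsg/(48\Lambda^2)$. The price is $\Omega(g/\Lambda^2)$, as required. ∎

Up to logarithmic factors, the price rises to $\sqrt m$ at $n=\sqrt m$ and falls back to a constant at $n=m^2$. In particular, the exponent 2 in the electorate size of Section 5.1 cannot be lowered.

### 5.3 Elicitation Without a Prior

A large electorate can supply its own sample. In this section $\delta=1/(mn)$, so $\Lambda=O(\log mn)$.

**Theorem 4.** *Suppose $\gamma=(m^2\Lambda/n)^{1/3}\le1/4$. There is a randomized protocol with at most four rounds that always determines the set of Borda winners and, on every profile, has expected cost at most*
$$\Big(3+\frac1{m-1}+O(\gamma)\Big)\,OPT_0 .$$
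*As $m\to\infty$, the constant 3 cannot be improved with any number of rounds, even for arbitrarily large electorates.*

*Proof.* Let $P_i$ be concentrated on $v_i$, so that sampling from $P$ means reading the ranking of a random voter.

In round one, read $\lceil m\Lambda\rceil$ random rankings. Let $\tilde\mu$ be the least average loss among them and put $\tilde\rho=2\tilde\mu+5\le m+4$. By (1) with $\alpha=1/2$ and $\alpha=1$, we have $\rho\le\tilde\rho\le7\rho$ except with probability $\delta$.

In round two, read $2N$ further random rankings, where $N=\lceil\tilde\rho m\Lambda/\gamma^2\rceil$. Note that $8m\Lambda\le N\le3\gamma n\le n$. In round three, issue the ballots of Theorem 1. In round four, if the winners are still undetermined, ask for complete rankings.

When $\rho\le\tilde\rho\le7\rho$, the first two rounds cost $O(\gamma\rho n)$. This is $O(\gamma\,OPT_0)$, since $\rho n=T+n\le3\,OPT_0$ by (3). Round three then has expected cost at most $(1+O(\gamma))(2\,OPT_0+n)$. The two failure events add at most $2\delta nm=2$ to the expectation. Applying (3) again gives the bound.

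Optimality follows by averaging over the distribution of Theorem 2 with $j=1$ and zero failure probability. ∎

This protocol uses only next-best queries. The benchmark in [11] must determine all tied winners, so it is at least $OPT_0$, and our upper bound applies to it too. For randomized protocols with $n\gg m^2\log m$, Theorem 4 thus replaces $O(\sqrt m)$ by $3+o(1)$. It does not settle the question of [11] for deterministic protocols or for smaller electorates.

## 6 Concluding Remarks

For Borda scoring with i.i.d. voters, the tradeoff between rounds and information depends on the size of the electorate. Well below $m^2$ voters, a second round can save a polynomial factor. Well above it, one round of quota ballots has asymptotically the same worst-case ratio to the shortest certificate as unlimited interaction.

The results have limits. Unlike the sampling theorem of [9], they are specific to Borda, and the one-round guarantees assume independent voters. They control average ballot length, so a few voters may write long lists. We have not optimized constants or run experiments. Open questions include whether the term $\varepsilon$ in Theorem 1 is necessary, which other scoring rules admit equally simple stopping rules, and what the price becomes when ballot length is capped.
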